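# Combinatorial Capacity of modReLU Complex Networks: The Optimal Quadratic Bound and Superlinear Growth in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The modReLU activation changes the modulus of a complex signal and keeps its phase. Altunören showed that a fully connected modReLU network with $W$ real parameters and depth $L$ has VC-dimension $O(W^2\log W)$, and asked whether this can be lowered to the order $WL\log W$ known for ReLU networks. We prove that a network with $U$ hidden units has VC-dimension at most $10WU+15W\le 2W^2+7W$, and that both orders, $WU$ and $W^2$, are optimal. We also answer the question in the negative. For every input dimension, every network whose depth $L$ and common hidden width $w$ exceed absolute constants has VC-dimension
$$\Omega\big(WL\log w\cdot\min\{L,(\log\log w)^{1/4}\}\big).$$
For sufficiently wide networks with one input this is $\Omega(WL^2\log W)$. The construction keeps every unit on the smooth branch of modReLU, so the excess capacity comes from the normalization $z/|z|$ alone. The upper bound removes one square root at a time. The lower bound turns Frijio's counterexample to the $\tau$-conjecture for Newton polygons into a fast bit-extraction procedure.

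## 1 Introduction

Complex-valued neural networks are used for data in which phase carries information, such as radar and magnetic resonance signals. A standard nonlinearity for them is modReLU [3, 15]. Their VC-dimension determines how many examples are needed to learn them without assumptions on the distribution.

**Known bounds.** Real piecewise-linear networks with $W$ parameters and depth $L$ have VC-dimension $O(WL\log W)$, and some reach $\Omega(WL\log(W/L))$ [4]. For piecewise-polynomial activations there are the bounds $O(WL^2+WL\log W)$ [5] and $O(WU)$ [4], where $U$ counts the units. These upper bounds do not cover modReLU, which involves a square root.

Altunören [2] handled the square roots by quantifier elimination and obtained $O(W^2\log W)$. The same paper transfers the lower bound $\Omega(WL\log(W/L))$ from real networks, and leaves open whether $O(WL\log W)$ holds. We know of no better published bound for this class.

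**Earlier techniques.** Removing radicals by squaring is classical. It appears in VC-dimension bounds in [7], and sign patterns of sums of radicals are counted in [1]. For quadratic lower bounds with real sigmoidal activations, see Koiran and Sontag [11]; for general polynomial upper bounds with smooth activations, see Karpinski and Macintyre [10].

Our lower bound follows the bit-extraction method of [4, 5], in which a layer of width $w$ reads $O(\log w)$ bits of a stored number. To read more, we use an identity of Frijio [8] that involves very high powers of its argument. Recomputing those powers in each round would cancel the gain. Our decoder computes them once and then updates them in constant depth, using the bits it has just read.

**Contributions.**

- We prove the upper bound $10WU+15W$ (Theorem 3). This removes the logarithm from the main theorem of [2]. For equal hidden widths and $L\ge3$ it gives the stronger bound $O(W^{3/2}L^{1/2})$.
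- We extend the order $WU$ to shared weights, skip connections, pseudo-dimension and all semi-algebraic activations (Section 3.3).
- We prove a lower bound for every sufficiently wide and deep architecture with equal hidden widths (Theorem 4). It shows that the orders $WU$ and $W^2$ cannot be improved (Corollary 1).
- We deduce that the bound $O(WL\log W)$ is false for modReLU networks (Corollary 2).

## 2 Preliminaries

**Notation.** Logarithms are to base 2, and $\mathrm i$ is the imaginary unit. The function $\operatorname{sgn}$ takes the values $-1,0,1$. A polynomial in complex variables means a real polynomial in their real and imaginary parts. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

**VC-dimension.** A class of binary classifiers *shatters* a finite set if it realizes all labelings of that set. Its *VC-dimension* is the supremum of the sizes of shattered sets.

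**Complex-valued neural networks and modReLU.** For $u\in\mathbb C$ and $\beta\in\mathbb R$, let
$$\sigma(u;\beta)=\begin{cases}(|u|+\beta)\,u/|u|,& u\ne0\text{ and }|u|+\beta>0,\\ 0,&\text{otherwise.}\end{cases}$$
In the first case the unit is *active*. An architecture of depth $L$ is a list $\mathbf n=(n_0,\dots,n_L)$ with $n_0=d$ and $n_L=1$. On input $z^{(0)}=x\in\mathbb C^d$ the network computes
$$z^{(\ell)}=\sigma\big(A^{(\ell)}z^{(\ell-1)}+b^{(\ell)};\beta^{(\ell)}\big)\quad(1\le\ell<L),\qquad F_\theta(x)=A^{(L)}z^{(L-1)}+b^{(L)},$$
with $\sigma$ applied coordinatewise. The label is $+1$ if $\Re F_\theta(x)\ge0$ and $-1$ otherwise. Let $\mathcal H_{\mathbf n}$ be the resulting class; it is the class studied in [2]. The numbers of hidden units and real parameters are
$$U=\sum_{\ell=1}^{L-1}n_\ell,\qquad W=2\sum_{\ell=1}^Ln_\ell n_{\ell-1}+3U+2\ \ge\ 5U+4. \tag{1}$$

**Semi-algebraic classes.** We use the following form of [9, Theorem 2.2], allowing two atomic predicates for each polynomial.

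**Theorem 1 (Goldberg–Jerrum [9]).** *Consider classifiers parameterized by $\theta\in\mathbb R^W$. Suppose that the label of $x$ is a fixed function of the signs of $s$ polynomials in $(\theta,x)$ of degree at most $D$. Then the VC-dimension is at most $2W\log(16esD)$.*

**Sums of products of sparse polynomials.** Put
$$G_n(X,Y)=\sum_{j=0}^{2^n-1}(-1)^jX^jY^{j^2}.$$
A *representation of size $krt$* is an identity
$$Y^HG_n(X,Y)=\sum_{i=1}^k\prod_{j=1}^rQ_{ij}(X,Y), \tag{2}$$
where $H\ge0$ is an integer and each $Q_{ij}\in\mathbb Q[X,Y]$ has at most $t$ monomials and degree less than $2^n$ in $X$. Taking $k=r=1$ gives the *trivial representation*, of size $2^n$.

**Theorem 2 (Frijio [8, Theorem 1.1]).** *There is a constant $C_0\ge1$ such that for every $n\ge2$ the polynomial $G_n$ has a representation with*
$$\log(krt)\le C_0\,n/(\log n)^{1/4}.$$

The statement in [8] is for large $n$. The trivial representation covers the remaining values after enlarging $C_0$.

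The bound on the $X$-degree is read off from the construction in [8]. By Lemma 4.1 there, each $Q_{ij}$ is a power of $Y$ times a linear combination of products of the table entries (2.4), with one entry for each vertex of a block. The $X$-exponents of distinct vertices occupy disjoint sets of the $n$ binary positions. Their sum is therefore less than $2^n$.

## 3 VC-dimension upper bound

**Proof strategy.** The label is determined by the sign of one quadratic polynomial in the parameters, the input and the hidden outputs. We eliminate the hidden outputs from last to first. Each elimination multiplies the number of polynomials and their degree by constants. This leaves $2^{O(U)}$ polynomials of degree $2^{O(U)}$, to which Theorem 1 applies.

**Theorem 3 (VC-dimension of modReLU networks).** *For every architecture $\mathbf n$ with $W$ real parameters and $U$ hidden units,*
$$\operatorname{VCdim}(\mathcal H_{\mathbf n})\le10WU+15W\le2W^2+7W.$$

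### 3.1 Eliminating one unit

**Lemma 1 (Elimination).** *Let $v$ be a vector of real variables and let $\beta$ be one of them. Let $u(v)\in\mathbb C$ have real and imaginary parts that are polynomials of degree at most 2. Let $\mathcal P$ be a family of $s$ polynomials $p(v,z)$, $z\in\mathbb C$, of degree at most $D$, where $D\ge1$. Then there are at most $4s+3$ polynomials in $v$, of degree at most $8D$, whose signs determine*
$$\operatorname{sgn}p\big(v,\sigma(u(v);\beta)\big)\qquad\text{for all }p\in\mathcal P.$$

**Proof.** The polynomial $q=|u|^2$ has degree at most 4. The unit is active exactly when $q>0$ and either $\beta\ge0$ or $q>\beta^2$. So the signs of the three polynomials $q$, $\beta$ and $q-\beta^2$ decide whether it is active. If it is not, the required sign is that of $p(v,0)$.

Suppose that the unit is active, and put $r=\sqrt q>0$. Write $p=\sum_{k=0}^Dp_k$, with $p_k$ homogeneous of degree $k$ in $(\Re z,\Im z)$. Then
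$$r^D\,p\big(v,\sigma(u;\beta)\big)=\sum_{k=0}^Dr^{D-k}(r+\beta)^k\,p_k(v,u(v)).$$
Give $r$ weight 2 and each coordinate of $v$ weight 1. The $k$-th summand has weighted degree at most $2D+(D-k)+2k\le4D$. Replacing $r^2$ by $q$ does not raise the weighted degree. Hence the right side equals $a(v)+b(v)r$, with $\deg a\le4D$ and $\deg b\le4D-2$.

If $ab\ge0$, the signs of $a$ and $b$ determine the sign of $a+br$. If $ab<0$, then
$$\operatorname{sgn}(a+br)=\operatorname{sgn}(a)\operatorname{sgn}(a^2-b^2q).$$
Thus each $p$ contributes the four polynomials $p(v,0)$, $a$, $b$ and $a^2-b^2q$, all of degree at most $8D$. ∎

### 3.2 Proof of the VC-dimension bound

Number the hidden outputs $z_1,\dots,z_U$ layer by layer. The pre-activation of unit $j$ has degree at most 2 in $(\theta,x,z_1,\dots,z_{j-1})$. Likewise $\Re F_\theta(x)$ has degree at most 2 in $(\theta,x,z_1,\dots,z_U)$.

Start with this one polynomial and apply Lemma 1 to $z_U,z_{U-1},\dots,z_1$ in turn. Each step multiplies $s+1$ by at most 4 and the degree bound by 8. At the end, the label is determined by the signs of at most $2\cdot4^U$ polynomials in $(\theta,x)$ of degree at most $2\cdot8^U$. Theorem 1 gives
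$$\operatorname{VCdim}(\mathcal H_{\mathbf n})\le2W\log(64e\cdot32^U)\le10WU+15W.$$
By (1), $10U+15\le2W+7$. This proves Theorem 3. ∎

If all hidden layers have width $w$ and $L\ge3$, then $U^2=w^2(L-1)^2\le2w^2(L-2)L\le WL$. The bound is then $O(W^{3/2}L^{1/2})$.

### 3.3 Other architectures and activations

The proof of the bound $10WU+15W$ uses only that the pre-activations and the output have degree at most 2 in the parameters, the input and earlier hidden outputs. It therefore covers skip connections and shared weights. In that setting $W$ counts distinct parameters and $U$ counts evaluations of $\sigma$. Starting from $\Re F_\theta(x)-y$, with an extra input $y$, gives the same bound for the pseudo-dimension.

**Proposition 1 (Semi-algebraic activations).** *Replace modReLU by any semi-algebraic map $\tilde\sigma:\mathbb C\times\mathbb R\to\mathbb C$. For $U\ge1$ the VC-dimension is $O(WU)$, with a constant depending only on $\tilde\sigma$.*

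**Proof.** Let $g:\mathbb R^3\to\mathbb R$ be the real or imaginary part of $\tilde\sigma$. Its graph is defined by the signs of finitely many polynomials in $(\omega,y)$. For each $\omega$, one of them vanishes at $y=g(\omega)$ without vanishing identically in $y$. Otherwise the fibre over $\omega$ would contain an interval.

Dropping vanishing leading coefficients, we obtain a finite semi-algebraic partition of $\mathbb R^3$ with the following property. On each part there is a polynomial $P(\omega,y)$ of degree $\delta\ge1$ in $y$, with nonvanishing leading coefficient $\gamma(\omega)$, such that $P(\omega,g(\omega))=0$.

Let $p(v,y)$ have degree at most $D$, and put $\omega(v)=(\Re u(v),\Im u(v),\beta)$. Pseudo-division by $P$ gives, on the part in question,
$$\gamma(\omega)^{2D}\,p(v,g(\omega))=\sum_{k<\delta}a_k(v)\,g(\omega)^k,\qquad\deg a_k=O(D).$$
By the Tarski–Seidenberg theorem [6], the signs of a fixed finite list of polynomials in $(\alpha,\omega)$ determine both the part containing $\omega$ and the sign of $\sum_k\alpha_kg(\omega)^k$. Substitute $\alpha_k=a_k(v)$ and $\omega=\omega(v)$, for every part. This replaces $p$ by $O(1)$ polynomials in $v$ of degree $O(D)$. After $2U$ such eliminations, Theorem 1 applies as before. ∎

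## 4 Lower bounds and comparison

**Proof strategy.** We first design a program with product and sign gates. It looks up one of $\Omega(W)$ stored numbers and decodes a requested bit of that number. With the representation (2), each round of the decoder reads $n$ bits in three layers. We then realize the program by a modReLU network.

**Theorem 4 (Lower bound).** *There are absolute constants $c,w_0,L_0>0$ such that the following holds. Let $d\ge1$, $w\ge w_0$ and $L\ge L_0$. Let $\mathbf n=(d,w,\dots,w,1)$ have depth $L$ and $W$ real parameters. Then*
$$\operatorname{VCdim}(\mathcal H_{\mathbf n})\ge c\,WL\log w\cdot\min\{L,(\log\log w)^{1/4}\}.$$
*The labelings can be realized with every hidden unit active at every point of the shattered set.*

### 4.1 Programs and their simulation

A *program* is a layered circuit with real inputs and two kinds of gates.

- A *product gate* multiplies $q\ge1$ affine functions of the previous layer. It has cost $q^3$.
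- A *sign gate* returns the sign of an affine function of the previous layer. It has cost 1.

The output is an affine function of the last layer. The *cost* of the program is the largest total cost of a layer. A product gate with $q=1$ carries a value forward, and we insert such gates whenever a value is needed later. A program is *regular* on a set of inputs if no sign gate receives the argument 0 on that set. We write $\chi(t)=(1+\operatorname{sgn}t)/2$.

The next lemma combines three standard devices: products from power sums [14], polynomials from finite differences [13], and thresholds as limits of a sigmoid [11].

**Lemma 2 (Simulation).** *Let a program with $T$ layers and cost at most $K\ge1$ be regular, with nonzero output, on a finite set $S\subset\mathbb R^d$. Suppose that $w\ge8K$ and $L\ge2T+1$. Then some modReLU network with architecture $(d,w,\dots,w,1)$ and depth $L$ has the same output signs on $S$. All its hidden units are active on $S$.*

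**Proof.** *Step 1: products from univariate polynomials.* For real $y_1,\dots,y_q$, put
$$g(\tau)=\sum_{m=1}^q\frac{(-1)^{m-1}\tau^m}{m}\sum_{l=1}^qy_l^m,\qquad E(t)=\sum_{m=0}^q\frac{t^m}{m!}.$$
The polynomial $E(g(\tau))$ has degree at most $q^2$ in $\tau$. It agrees with $\prod_l(1+\tau y_l)$ modulo $\tau^{q+1}$, so its coefficient of $\tau^q$ is $y_1\cdots y_q$. By interpolation, this coefficient is a fixed linear combination of $E(g(0)),\dots,E(g(q^2))$.

Hence two layers compute the product exactly. The first computes the powers $y_l^m$, and the second computes these values of $E$. Each layer applies at most $q^2+1$ univariate polynomials of degree at most $q$ to affine functions of the layer before. We also expand each sign gate into two layers, by following it with the identity. Further identity layers at the end bring the number of layers to $L-1$.

*Step 2: one smooth activation.* Let $\varphi(t)=t/\sqrt{1+t^2}$. This function is analytic and is not a polynomial, so there is a point $t_0$ with $\varphi^{(m)}(t_0)\ne0$ for all $m\ge0$. As $h\downarrow0$,
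$$\frac1{h^m\varphi^{(m)}(t_0)}\sum_{j=0}^m(-1)^{m-j}\binom mj\varphi(t_0+jht)\longrightarrow t^m$$
locally uniformly. Thus every polynomial of degree at most $q$ is a limit of linear combinations of $q+1$ units with activation $\varphi$. Also $\varphi(t/h)\to\operatorname{sgn}t$ locally uniformly on $t\ne0$.

Make all these replacements, absorbing the linear combinations into the next layer. By regularity, each replaced function is continuous near the arguments it receives on $S$, and the convergence is uniform there. By induction on the layers, the output converges at each point of $S$. Fix $h$ so small that the output signs are correct. Since $(q^2+1)(q+1)\le4q^3$, each layer has at most $4K$ units.

*Step 3: modReLU.* For real $t$ and $\beta>0$,
$$\frac{\sigma(t+\mathrm i;\beta)+\sigma(t-\mathrm i;\beta)}{2\beta}=\varphi(t)+\frac t\beta .$$
Replace each $\varphi$-unit by this pair of active units, and take $\beta$ large enough to preserve the output signs on $S$. This uses at most $8K$ units per layer. Give each unused unit zero incoming and outgoing weights, bias $\mathrm i$, and $\beta=1$. ∎

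### 4.2 Looking up a stored number

The following two-index lookup is of the kind used in [4, 12].

**Lemma 3 (Lookup).** *Let $v,T,M\ge1$ be integers, and put $P=\max\{Tv^2,(d-1)v\}$. There are distinct points $\xi(p,\kappa)\in\mathbb R^d$, for $0\le p<P$ and $1\le\kappa\le M$, with the following property. For all reals $x_0,\dots,x_{P-1}$ there is a program with at most $3T$ layers and cost at most $Cv$ that is regular on these points. Two affine functions of its last layer take the values $x_p$ and $\kappa$ at $\xi(p,\kappa)$.*

**Proof.** Suppose first that $P=Tv^2$. Let the first coordinate of the point be $\xi=p+\kappa/(M+1)$, and let the other coordinates vanish. For a table $f:\{0,\dots,P-1\}\to\mathbb R$, run the following three layers for each $\ell=0,\dots,T-1$. The indices $i,j$ range over $\{0,\dots,v-1\}$.

1. Compute $I_i=\chi(\xi-(\ell v+i)v)-\chi(\xi-(\ell v+i+1)v)$.
2. With $\eta=\xi-\sum_i(\ell v+i)v\,I_i$, compute $I'_j=\chi(\eta-j)-\chi(\eta-j-1)$.
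3. Compute the $v$ products $I'_j\cdot\sum_if((\ell v+i)v+j)\,I_i$, and add them to a running total.

The amount added is $f(p)$ if $\ell v^2\le p<(\ell+1)v^2$, and 0 otherwise. No argument of a sign gate is an integer, so the program is regular. Use the two tables $f(p)=x_p$ and $f(p)=p$ in parallel. Then $\kappa=(M+1)(\xi-p)$ is also available.

Now suppose that $P=(d-1)v$, and write $p=i_0v+j_0$ with $0\le j_0<v$. Let the point be $(\eta,I_0,\dots,I_{d-2})$, where $\eta=j_0+\kappa/(M+1)$ and $I_i=\mathbf 1[i=i_0]$. The first layer computes the indicators $I'_j$ as above, and the $v$ linear functions $\sum_ix_{iv+j}I_i$. The second multiplies corresponding pairs, and these products sum to $x_p$. Finally, $\kappa=(M+1)(\eta-\sum_jjI'_j)$. ∎

### 4.3 Reading many bits in each round

**Lemma 4 (Decoder).** *Let $n,R\ge1$ and $s\ge\max\{n,2\}$ be integers. Suppose that $G_n$ has a representation of size at most $s$. Put $J=\lceil n/\log s\rceil$ and $M=nR$. Then there are numbers $x(a)>0$, for $a\in\{0,1\}^M$, and a program with $J+3R$ layers and cost at most $Cs^7$, with the following property. The program is regular on the inputs $(x(a),\kappa)$, $1\le\kappa\le M$, and its output there is $a_\kappa-\frac12$.*

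**Proof.** *Encoding.* For $0\le\rho\le R$, define
$$u_\rho=\sum_{m=\rho n+1}^Ma_m2^{-m}+2^{-M-1},\qquad X_\rho=\exp(\Lambda u_\rho).$$
The constant $\Lambda>0$ is chosen below and does not depend on $a$. Put $x(a)=X_0$.

*Reading one bit.* Fix $\rho<R$ and a position $m$ with $\rho n<m\le(\rho+1)n$. The number $y=2^mu_\rho$ lies in $(0,2^n)$ and is not an integer. Moreover $\lfloor y\rfloor\equiv a_m\pmod2$.

Put $\mu=\Lambda2^{-m-1}$ and $Y_m=\exp(-\mu)$. Then $X_\rho=\exp(2\mu y)$, and completing the square gives
$$G_n(X_\rho Y_m,Y_m)=\exp\big(\mu(y-\tfrac12)^2\big)\sum_{j=0}^{2^n-1}(-1)^j\exp\big(-\mu(j-y+\tfrac12)^2\big).$$
The unique integer nearest to $y-\frac12$ is $\lfloor y\rfloor$, and it lies in the range of summation. For large $\Lambda$, this term exceeds the sum of the absolute values of all the others. There are finitely many pairs $(a,m)$, so one $\Lambda$ serves for all of them. With this choice,
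$$\operatorname{sgn}G_n(X_\rho Y_m,Y_m)=(-1)^{a_m}. \tag{3}$$

*The stored powers.* Let $\mathcal E$ be the set of exponents of $X$ that occur in the factors $Q_{ij}$ of (2). Then $|\mathcal E|\le krt\le s$, and each $\nu\in\mathcal E$ satisfies $0\le\nu<2^n\le s^J$. At the start of round $\rho$ the program holds
$$\big(X_\rho^{\,\nu}\big)_{\nu\in\mathcal E},\qquad\kappa,\qquad\sum_{m\le\rho n}a_m\mathbf 1[\kappa=m]. \tag{4}$$

*Initialization.* In $J-1$ layers, compute $X_0,X_0^s,\dots,X_0^{s^{J-1}}$. Each new power is a product of $s$ copies of the previous one. By expanding $\nu$ in base $s$, we write $X_0^{\,\nu}$ as a product of at most $Js\le s^2$ of these values; for $\nu=0$ it is the constant 1. One more layer, of cost $O(s\cdot s^6)$, therefore gives (4) for $\rho=0$.

*One round.* Round $\rho$ treats the $n$ positions $\rho n<m\le(\rho+1)n$ in parallel, using three layers.

1. Each $Y_m$ is a constant, so each $Q_{ij}(X_\rho Y_m,Y_m)$ is a linear function of the stored powers. Compute $\prod_jQ_{ij}(X_\rho Y_m,Y_m)$ for all $m$ and $i$. These gates cost $nkr^3\le s^4$ in total.
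2. For each $m$, apply a sign gate to the sum of these products over $i$. By (2), (3) and $Y_m^H>0$, the argument is nonzero and the result is $1-2a_m$. In the same layer, compute $\mathbf 1[\kappa=m]=\chi(\kappa-m+\frac12)-\chi(\kappa-m-\frac12)$.
3. Add the products $a_m\mathbf 1[\kappa=m]$ to the sum in (4). Update every stored power by
$$X_{\rho+1}^{\,\nu}=X_\rho^{\,\nu}\prod_{m=\rho n+1}^{(\rho+1)n}\Big(1+\big(\exp(-\Lambda\nu2^{-m})-1\big)a_m\Big). \tag{5}$$

Identity (5) holds because $a_m\in\{0,1\}$, so the $m$-th factor equals $\exp(-\Lambda\nu a_m2^{-m})$. Its right side is a product of $n+1$ affine functions of the second layer, however large $\nu$ is. The third layer thus costs $O(s(n+1)^3)=O(s^4)$. Carrying values forward adds $O(s)$ to each layer.

After $R$ rounds, the sum in (4) equals $a_\kappa$. The output subtracts $\frac12$. ∎

### 4.4 Proof of the lower bound

We take $w_0$ and $L_0$ large enough for the estimates below. For the architecture of Theorem 4,
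$$2dw+w^2L\le W\le2dw+5w^2L. \tag{6}$$
Put
$$T=\lfloor(L-1)/14\rfloor,\qquad v=\lfloor c_1w\rfloor,\qquad\lambda=\lfloor\tfrac18\log w\rfloor,\qquad s=2^\lambda.$$
Here $c_1>0$ is a small absolute constant, chosen so that the cost $Cv$ in Lemma 3 is at most $w/8$. The cost $Cs^7\le Cw^{7/8}$ in Lemma 4 is also at most $w/8$.

We may assume that $\lambda\ge4$ and $(\log\lambda)^{1/4}\ge C_0$. Define
$$n=\Big\lfloor\lambda\cdot\min\big\{T,\ (\log\lambda)^{1/4}/C_0\big\}\Big\rfloor.$$
Then $\lambda\le n\le\lambda^2\le s$. By Theorem 2, $G_n$ has a representation with
$$\log(krt)\le\frac{C_0n}{(\log n)^{1/4}}\le\frac{C_0n}{(\log\lambda)^{1/4}}\le\lambda.$$
So Lemma 4 applies with $R=T$ and $M=nT$. It gives $J=\lceil n/\lambda\rceil\le T$.

Let $S$ be the set of $PM$ points from Lemma 3. A labeling of $S$ is a list of words $a^{(0)},\dots,a^{(P-1)}\in\{0,1\}^M$, where $a^{(p)}_\kappa=1$ means that $\xi(p,\kappa)$ has label $+1$. Store $x_p=x(a^{(p)})$ in the lookup program, and follow it by the decoder.

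The combined program is regular on $S$ and outputs $a^{(p)}_\kappa-\frac12$ at $\xi(p,\kappa)$. It has at most $3T+J+3T\le7T$ layers and cost at most $w/8$. Since $14T+1\le L$, Lemma 2 realizes the labeling in $\mathcal H_{\mathbf n}$ with all units active. Hence $S$ is shattered.

By (6), $P=\max\{Tv^2,(d-1)v\}\ge cW$. Also
$$M=nT\ge cL\log w\cdot\min\{L,(\log\log w)^{1/4}\}.$$
Multiplying these two bounds proves Theorem 4. ∎

**Remark.** The same proof with $n=\lambda$ and the trivial representation gives
$$\operatorname{VCdim}(\mathcal H_{\mathbf n})\ge cWL\log w \tag{7}$$
without using Theorem 2.

### 4.5 Consequences

**Corollary 1 (Optimality of Theorem 3).** *For $U\ge C$ and $W\ge CU$, the largest VC-dimension of an architecture with at most $W$ parameters and at most $U$ hidden units is $\Theta(WU)$. The largest VC-dimension with at most $W$ parameters is $\Theta(W^2)$, and this order is attained with $d=1$.*

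**Proof.** The upper bounds are Theorem 3. For the lower bounds, use (7) with the constant width $w=\lceil w_0\rceil$.

For the first claim, take $L=\lfloor U/w\rfloor+1$ and $d=\lfloor W/(4w)\rfloor$. By (6), the number of parameters lies between $W/4$ and $W$ when $C$ is large. For the second claim, take $d=1$ and $L=\lfloor W/(7w^2)\rfloor$. ∎

**Corollary 2 (The bound $O(WL\log W)$ fails).** *For all $L\ge L_0$ and $W\ge CL$, some architecture with $d=1$, depth $L$ and at most $W$ parameters has VC-dimension at least*
$$c\,WL\log(W/L)\cdot\min\{L,(\log\log(W/L))^{1/4}\}.$$
*For each $L\ge L_0$ and all sufficiently large $W$, this is at least $c'WL^2\log W$, where $c'>0$ does not depend on $L$. In particular, no absolute constant $C'$ gives $\operatorname{VCdim}(\mathcal H_{\mathbf n})\le C'WL\log W$ for all architectures.*

**Proof.** Apply Theorem 4 with $d=1$ and $w=\lfloor\sqrt{W/(7L)}\rfloor$, and use (6). For fixed $L$ and large $W$, the minimum equals $L$ and $\log(W/L)\ge\frac12\log W$. Taking $L>C'/c'$ gives the last claim. ∎

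The failure also occurs for deep networks. For any fixed $\varepsilon>0$, the ratio of the first bound in Corollary 2 to $WL\log W$ tends to infinity whenever $L\to\infty$ and $L\le W^{1-\varepsilon}$.

## 5 Discussion and related work

Theorem 3 and Corollary 1 determine the order of the largest VC-dimension of modReLU networks as a function of the number of parameters. Corollary 2 shows that the dependence on depth differs from the piecewise-linear case.

**Relation to bounds for real networks.** The lower bound in [2] keeps all pre-activations on the real axis, where modReLU is piecewise linear. By [4], that subclass cannot exceed the order $WL\log W$. Our construction uses the lines $\Im u=\pm1$ instead. At equal size and depth, modReLU networks can therefore have larger VC-dimension than ReLU or split-ReLU networks by an unbounded factor.

**The role of the normalization.** No unit in the construction reaches the threshold of modReLU. On the sample, the network acts through the analytic map $u\mapsto u+\beta u/|u|$. Stopping after Step 2 of Lemma 2 gives the same lower bound for real networks with the smooth sigmoid $t/\sqrt{1+t^2}$.

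**Limitations.** The lower bounds use very large weights and exact real arithmetic, so they do not apply under norm or precision constraints. The gain over (7) relies on the recent preprint [8], and the regime $WL^2\log W$ requires extremely large width. Theorem 3, Proposition 1, inequality (7) and Corollary 1 are independent of [8].

**Outlook.** We have not determined the joint dependence on $W$ and $L$. For hidden width $w$, our upper bound is $O(WLw)$, while the lower bound grows only slightly faster than $\log w$ in the width factor. Smaller representations of $G_n$ would improve the lower bound directly through Lemma 4. It also remains open whether the VC-dimension is $O(W\log W)$ at each fixed depth. By Corollary 2, the constant in such a bound would have to grow at least quadratically with the depth.
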